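# When is the selection probability a function of its fitted working models?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For regression with a covariable missing at random, Liang, Wang and Wei proposed a weighted model selection criterion whose robustness assumption is that the selection probability $\pi$ is a function of $J$ fitted working models, all of which may be wrong. We ask for which $\pi$ this assumption survives a small change in the covariable distribution. We consider a normal linear regression with continuous covariables and an active missing covariable, and a continuously differentiable $\pi$. The working models are distinct and non-redundant, have main effects and interactions as regressors, have links such as the logit or probit, and are fitted by maximum likelihood. We prove that the assumption fails on an open dense set of covariable distributions, with two exceptions: one working model is correct, or $\pi$ is locally a function of the raw regressors of a group of models that reduces no dimension. For main-effects models, either exception makes the assumption hold on an open dense set. Outside the exceptions, suppose that $1/\pi$ has finite moments, some working model involves the response, and the smoothing step is consistent. Then, on an open dense set of distributions and for every vanishing penalty, the criterion selects the full model with probability tending to one.

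**Keywords** Model selection · Missing at random · Inverse probability weight · Multiple robustness · Pseudo-true parameter · Generic property

## 1 Introduction

A model selection criterion can be extended to incomplete data by weighting each complete case with the inverse of its selection probability. The difficulty is that this probability is unknown. We study the regression of a scalar $Y$ on $(X,Z)$, where $W=(Y,Z)$ is always observed and $X$ is observed with probability $\pi(W)$.

Guarantees based on parametric working models for $\pi$ are of three types. The first needs a correct model, as in Hens et al. (2006) and Wei et al. (2021). The second, multiple robustness, needs one correct model among several (Han and Wang, 2013). The third regresses the missingness indicator nonparametrically on $J$ fitted models, and needs only that $\pi$ be some function of their limits. Wang et al. (2021) developed it for a missing response; see also Hu et al. (2012). Liang et al. (2021) used it to construct the robust inverse probability weighting Kullback–Leibler (RIPW-KL) criterion.

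The third type appears to offer an infinite-dimensional class of mechanisms for the price of a $J$-dimensional smoother. But the limit of a wrong fit depends on the covariable distribution, so its assumption is not about $\pi$ alone. *For which mechanisms does it hold without a special choice of that distribution?*

The closest results concern one model. Ruud (1983) and Li and Duan (1989) showed that a fit with the wrong link recovers the true index when the regressors have linear conditional means. Waernbaum (2010) gave sufficient conditions for a propensity score to be a function of a misspecified model. Buja et al. (2019) characterized correct specification by invariance under reweighting of the regressors, and we use their idea of perturbing the design.

Several wrong models raise a new issue, because their errors can cancel. On a bounded domain, let $\pi$ be affine and let $o$ be a fixed non-affine function. Fit $o+\ell$ and $-o+\ell$ by least squares over affine $\ell$. Both models are wrong, but their limits average to $\pi$ under every design.

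We work with a normal linear regression, continuous covariables and generalized linear working models fitted by maximum likelihood. Under the conditions of Sect. 3 we obtain the following.

1. The assumption holds on a nonempty open set of covariable distributions only if one model is correct, or $\pi$ depends locally on the regressors of $k$ models that have only $k$ degrees of freedom between them. For main-effects models the converse is also true.
2. If every model contains an intercept and all main effects, and $J<\dim W$, the third type of guarantee therefore covers, on open sets of distributions, exactly the same mechanisms as the second.
3. Outside the two exceptions, RIPW-KL generically keeps every irrelevant covariable. This part needs finite moments of $1/\pi$, a working model that involves $Y$, and a consistent smoother.

Section 2 describes the criterion and its limit, and Sect. 3 states the results. Sections 4 and 5 apply them to the designs of Liang et al. (2021), without new computation. The proofs are in the Appendix.

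## 2 Methodology

Let $X$ be scalar and let $W=(Y,Z)$ have dimension $d$. The data are $n$ independent copies of $(W,\delta,\delta X)$, with
$$Y=\theta_0+\beta X+\gamma^\top Z+\sigma e,\qquad P(\delta=1\mid Y,X,Z)=\pi(W).$$
Here $\sigma>0$, and $e$ is standard normal and independent of $(X,Z)$. The candidates are finitely many normal linear submodels, each with an intercept and an unknown variance. They include the full model $M_{\rm full}$.

The $j$th working model for $\pi$ is $\{G_j\circ\ell:\ell\in U_j\}$, where $G_j$ is a distribution function and $U_j$ is a finite-dimensional space of linear predictors. Let $\hat\phi_i\in\mathbb R^J$ collect the maximum likelihood fitted probabilities of case $i$. For a kernel $K$, a bandwidth $h_n$ and a trimming constant $b_n$, put
$$\hat f(v)=\frac1{nh_n^J}\sum_lK\Big(\frac{v-\hat\phi_l}{h_n}\Big),\quad \hat r(v)=\frac1{nh_n^J}\sum_l\delta_lK\Big(\frac{v-\hat\phi_l}{h_n}\Big),\quad \hat q_i=\frac{\hat f(\hat\phi_i)}{\max\{\hat r(\hat\phi_i),b_n\}}.$$
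Let $g_M$ be the conditional density of candidate $M$, with $d_M$ parameters. The RIPW-KL choice $\hat M$ minimizes
$$-\max_{\theta_M}\frac1n\sum_i\delta_i\hat q_i\log g_M(Y_i\mid X_i,Z_i;\theta_M)+\lambda_nd_M. \tag{1}$$

We keep $\pi$ and the regression parameters fixed and vary the law $F$ of $(X,Z)$. Given a reference law $F_0$, let
$$\mathcal F=\Big\{\rho F_0:\ \rho\text{ bounded and continuous},\ \inf\rho>0,\ \textstyle\int\rho\,dF_0=1\Big\},$$
with the supremum distance on $\rho$. This is a Baire space.

Under $F$, the fitted predictor of model $j$ converges to
$$\ell_{j,F}=\arg\max_{\ell\in U_j}E\big[\pi\log G_j\{\ell(W)\}+(1-\pi)\log(1-G_j\{\ell(W)\})\big].$$
Write $\ell_F=(\ell_{1,F},\dots,\ell_{J,F})$ and $V=\ell_F(W)$. The assumption of Liang et al. (2021) is

**(S)** $\pi(W)$ is almost surely a function of $V$.

Whether or not (S) holds, the smoother aims at $p(V)=E(\delta\mid V)$. With $\xi=(1,Y,X,Z^\top)^\top$, we call it *consistent* if
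$$\frac1n\sum_i\delta_i\,|\hat q_i-1/p(V_i)|\,\|\xi_i\|^2\to0\quad\text{in probability}. \tag{2}$$
The criterion then sees the population reweighted by $\omega=\pi(W)/p(V)$. Let $\beta^*$ and $\gamma^*$ be the slopes in the $\omega$-weighted population least squares regression of $Y$ on $(1,X,Z)$. Under (S), $\omega=1$ and these are the true slopes.

## 3 Theoretical properties

We use the following conditions.

(C.1) $F_0$ has a continuous positive density on an open box $\mathcal X\times\mathcal Z$, possibly unbounded, and has finite moments of all orders. Also $\beta\ne0$, and $\pi$ is continuously differentiable on $\Omega=\mathbb R\times\mathcal Z$ with $0<\pi<1$.

(C.2) Each $U_j$ consists of real polynomials of degree at most one in each coordinate of $w$. The $J$ models are distinct as sets of functions. For some choice of $\ell_j\in U_j$, the Jacobian of $(\ell_1,\dots,\ell_J)$ has rank $J$ at some point.

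(C.3) Each $G_j$ maps $\mathbb R$ into $(0,1)$ and extends meromorphically to $\mathbb C$. Both $\log G_j$ and $\log(1-G_j)$ have negative second derivatives. These two functions and their first two derivatives, evaluated at $\ell(W)$, have envelopes over bounded subsets of $U_j$ with finite moments of all orders under $F_0$.

(C.4) Under $F_0$, $1/\pi(W)$ has finite moments of all orders. Some $U_j$ contains a predictor that involves $y$.

**Remark** Condition (C.2) allows main effects and interactions of any order. Its rank requirement is necessary for the fitted probabilities to have a joint density, which Liang et al. (2021) assume. Given (C.1), the logit and probit links satisfy (C.3), and so does the complementary log-log link if the covariables are bounded. Different links may be mixed. The moment requirement in (C.4) is weaker than $\inf\pi>0$.

For $T\subset\{1,\dots,J\}$, define
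$$L_T(w)=\operatorname{span}\{\nabla u(w):u\in U_j,\ j\in T\},\qquad \operatorname{rk}(T)=\max_w\dim L_T(w).$$
Thus $\operatorname{rk}(T)$ is the number of functionally independent regressors in the group $T$. All these maxima are attained simultaneously on an open set $\Omega_0\subset\Omega$ of full measure.

By (C.2), $\operatorname{rk}(T)\ge|T|$. Call $T$ *saturated* if equality holds. Such a group has as many fitted values as regressors, so it reduces no dimension. Since $\operatorname{rk}$ is submodular, a union of saturated groups is saturated. Hence there is a largest one, $T^*$, which may be empty.

The two exceptional cases do not involve $F$:

**(I)** One of the working models contains $\pi$.

**(II)** $\nabla\pi(w)\in L_{T^*}(w)$ for every $w\in\Omega_0$.

Case (II) says that $\pi$ is locally a function of the regressors of the models in $T^*$. If $T^*$ is empty, it says that $\pi$ is constant. A global version is

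**(II′)** $\pi$ is a function of the regressors of the models in $T^*$, and these span a space of dimension $|T^*|$ modulo constants.

When all predictors are affine, $L_{T^*}$ is a fixed subspace and (II) is equivalent to (II′), because $\Omega$ is convex.

**Theorem 1** *Assume (C.1)–(C.3).*

*(i) If neither (I) nor (II) holds, then (S) fails on an open dense subset of $\mathcal F$.*

*(ii) Under (I), (S) holds on all of $\mathcal F$. Under (II′), it holds on an open dense subset.*

For main-effects models this is an exact dichotomy. With interactions we make no claim about mechanisms that satisfy (II) but neither (I) nor (II′).

**Corollary 1** *Assume (C.1)–(C.3) and $J<d$, and let every $U_j$ contain all affine functions. Then (S) holds on a nonempty open subset of $\mathcal F$ if and only if one working model is correct.*

Indeed, every nonempty group has rank $d>J$, so $T^*$ is empty, and a constant $\pi$ falls under (I).

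The exceptional distributions in Theorem 1(i) can be the ones most used in simulations. Let $F_0$ be Gaussian, and take a single logistic model with an intercept and all main effects. By Li and Duan (1989), (S) holds at $F_0$ for every strictly increasing function $\pi$ of a linear index. Corollary 1 shows that, for $d\ge2$ and a smooth non-logistic $\pi$, this is lost under arbitrarily small reweightings of $F_0$.

Assumption (S) is only sufficient for correct selection, and biased weights might still leave the null coefficients at zero. The next result shows that generically they do not.

**Theorem 2** *Assume (C.1)–(C.4), and that neither (I) nor (II) holds. There is an open dense set $\mathcal G\subset\mathcal F$ such that, for every $F\in\mathcal G$:*

*(i) $\beta^*$ and all components of $\gamma^*$ are nonzero.*

*(ii) If (2) holds, then $P(\hat M=M_{\rm full})\to1$ for every sequence $\lambda_n\to0$.*

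*(iii) Condition (2) does hold if $\inf\pi>0$, $K$ is a Lipschitz probability density with compact support, $h_n\to0$, $b_n\to0$ and $\sqrt n\,h_n^{J+1}b_n\to\infty$.*

So no vanishing penalty repairs the criterion. The theorem also applies when $\pi$ depends on $Z$ alone, although the unweighted complete-case estimator is then consistent.

For higher-order kernels, (2) remains an assumption. The genericity is topological, and the limiting bias may be small near a distribution that satisfies (S). Procedures that estimate the link jointly with the index, such as that of Klein and Spady (1993), are outside both theorems.

## 4 Simulation designs

The two simulation designs of Liang et al. (2021) are instances of the two exceptional cases.

**Design 1:** Here $\pi=\Phi(\tilde\alpha_0+\tilde\alpha_1z_1y+\tilde\alpha_2z_2y)$, and the logistic working models have $U_j=\operatorname{span}\{1,z_jy\}$ for $j=1,2$. Each model has a single nonconstant regressor, so $T^*=\{1,2\}$ and (II′) holds. Once the fitted slopes are nonzero, the fitted values are a one-to-one transformation of $(z_1y,z_2y)$.

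Now add the main effect $y$ to both working models. The ranks of $\{1\}$, $\{2\}$ and $\{1,2\}$ become 2, 2 and 3, so $T^*$ is empty. By Theorem 1, (S) now fails on an open dense set. Thus enlarging the working models can destroy the guarantee. If $\pi$ is also replaced by $0.1+0.8\pi$, to secure positivity, Theorem 2 shows that the criterion generically keeps the irrelevant variable $Z_2$.

**Design 2:** The first working model is correct, which is case (I).

## 5 Real data specifications

For the automobile data, Liang et al. (2021) use two pairs of logistic working models. In each pair, both models contain the response and all 18 fully observed covariables, and one model is nested in the other. No nonempty group is saturated.

Five of those covariables are discrete, which (C.1) excludes. For the same specifications with continuous covariables, Theorem 1 shows that (S) holds on a nonempty open set of distributions exactly when the larger logistic model is correct. That is the assumption needed by the parametrically weighted criterion of Hens et al. (2006).

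## Appendix

Let $C_b$ be the space of bounded continuous functions of $(x,z)$. For $\zeta\in C_b$ with $E\zeta=0$, write $F_\epsilon=(1+\epsilon\zeta)F$. We abbreviate $E(\cdot\mid V)$ to $E^V$, and drop $F$ from $\ell_{j,F}$ when it is fixed. The density $f_W$ of $W$ is bounded away from zero on compact subsets of $\Omega$. Put
$$\mathcal D=\beta^{-1}\big(y-\theta_0-\gamma^\top z+\sigma^2\partial_y\big).$$

**Lemma 1** *(a) If $\psi(W)$ is integrable and $E\{\zeta\psi(W)\}=0$ for all $\zeta\in C_b$, then $\psi(W)=0$ almost surely.*

*(b) The closure in $(L^4)^3$ of the triples $(E(\zeta X^\nu\mid W))_{\nu=0,1,2}$, $\zeta\in C_b$, contains $(\mathcal D^\nu\chi/f_W)_{\nu=0,1,2}$ for every $\chi\in C_c^\infty(\Omega)$.*

**Proof** Suppose that $\sum_\nu X^\nu\psi_\nu(W)$ is orthogonal to $C_b$. Here either all $\psi_\nu\in L^{4/3}$, or $\psi_0\in L^1$ and $\psi_1=\psi_2=0$. Put $u=y-\theta_0-\gamma^\top z$. For almost all $(x,z)$,
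$$\sum_\nu x^\nu\int\psi_\nu(y,z)\,e^{-u^2/(2\sigma^2)}e^{\beta xu/\sigma^2}\,dy=0.$$
For almost every $z$, the integrals converge for $x$ in the interval $\mathcal X$ and are analytic on the corresponding complex strip. Uniqueness of the Laplace transform gives, as distributions in $y$,
$$\sum_\nu(-\sigma^2\partial_y/\beta)^\nu\{\psi_\nu e^{-u^2/(2\sigma^2)}\}=0.$$
Testing against $\chi e^{u^2/(2\sigma^2)}$ and integrating over $z$ yields $\sum_\nu\int\psi_\nu\mathcal D^\nu\chi\,dw=0$. This proves (a), and (b) follows by the Hahn–Banach theorem. $\square$

Define
$$A_j=\frac{G_j'}{G_j(1-G_j)},\qquad B_j=A_jG_j,\qquad S_j=\pi A_j(\ell_j)-B_j(\ell_j).$$
The population log-likelihoods are strictly concave and coercive. So $\ell_j$ exists and is the unique solution of $E(S_ju)=0$ for all $u\in U_j$.

Call $F$ *free* if an identity $\sum_jS_ju_j=P$ on $\Omega$, with $u_j\in U_j$ and $P$ a real polynomial, forces every $u_j$ to be zero. Let $\mathcal E$ be the interior of the set of $F$ for which $\pi(W)$ is almost surely a function of some single $\ell_{k,F}(W)$.

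**Lemma 2** *Suppose that (I) fails.*

*(a) Each map $F\mapsto\ell_{j,F}$ is continuously differentiable with surjective derivative, and hence open. At a free $F$, the joint map $F\mapsto\ell_F$ has surjective derivative.*

*(b) Apart from a meagre set, every $F\notin\mathcal E$ is free.*

**Proof** (a) Let $\mathbf u_j$ be a vector of basis functions of $U_j$. By the implicit function theorem, the coefficients of $\ell_j$ are continuously differentiable in $F$. Their derivative in direction $\zeta$ is
$$H_j^{-1}E(\zeta S_j\mathbf u_j), \tag{3}$$
with $H_j$ positive definite.

If the joint derivative is not onto, some $\sum_jS_ju_j$, with the $u_j$ not all zero, is orthogonal to every centred $\zeta$. It has mean zero, so it vanishes by Lemma 1(a). This is impossible at a free $F$. For a single $j$ it is always impossible, because the model is wrong and so $S_j\neq0$ on a nonempty open set.

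(b) By (a), the laws for which some $\ell_j$ is constant form a closed nowhere dense set. We discard them. Let $\Lambda_j$ be the set of points of $\mathbb C$ at which $G_j$ equals $0$, $1$ or $\infty$. It is closed, countable and disjoint from $\mathbb R$. It is nonempty by Picard's theorem, since a nonconstant meromorphic function omits at most two values.

*Step 1: irreducibility.* We claim that $\ell_j-\tau$ is irreducible over $\mathbb C$ for non-real $\tau$. Suppose that it equals $P_1P_2$ with both factors nonconstant. By (C.2) the factors involve disjoint sets of variables. The coefficient in $\ell_j$ of a nonconstant monomial of $P_1$ is a nonzero multiple of $P_2$, and it is a real polynomial. The same holds with the factors exchanged. So a nonzero multiple of $\ell_j-\tau$ is real, which is impossible.

It follows that, for $\tau\in\Lambda_j$ and $\tau'\in\Lambda_k$, the complex hypersurfaces $\{\ell_j=\tau\}$ and $\{\ell_k=\tau'\}$ coincide only if
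$$\ell_j=c\ell_k+c',\qquad c=\operatorname{Im}\tau/\operatorname{Im}\tau',\quad c'=\tau-c\tau'. \tag{4}$$

*Step 2: coincidences.* For $j\ne k$, relation (4) defines countably many closed subsets of $\mathcal F$. Their boundaries are nowhere dense, so consider $F$ in the interior of one of them.

Differentiating (4) and using (a) gives $U_j=U_k$. With a common basis $\mathbf u$, (3) and Lemma 1(a) give
$$S_j\mathbf u=S_k\,cH_jH_k^{-1}\mathbf u.$$
On the open set where $S_k\ne0$, the vector $\mathbf u(w)$ therefore lies in an eigenspace of $cH_jH_k^{-1}$. Its entries are linearly independent polynomials, so it cannot remain in a finite union of proper subspaces. Hence the matrix is a nonzero scalar $a$, and $S_j=aS_k$. This reads $\pi\tilde A(\ell_k)=\tilde B(\ell_k)$, where
$$\tilde A(t)=A_j(ct+c')-aA_k(t),\qquad \tilde B(t)=B_j(ct+c')-aB_k(t).$$

If $\tilde A\equiv0$, then $\tilde B\equiv0$ by analyticity, so $G_j(ct+c')=G_k(t)$. Since $c'=\ell_j-c\ell_k\in U_j$, the two models would coincide, contrary to (C.2). Thus $\tilde A$ has isolated zeros, and $\pi=(\tilde B/\tilde A)(\ell_k)$ almost everywhere. The same holds at all nearby laws, so $F\in\mathcal E$.

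*Step 3: no coincidences.* Suppose that $F$ satisfies no relation (4) with $j\neq k$, and is not free. Then $\pi N_0=N_1$ on $\Omega$, where
$$N_0=\sum_ku_kA_k(\ell_k),\qquad N_1=P+\sum_ku_kB_k(\ell_k)$$
are meromorphic on $\mathbb C^d$, and $u_j\neq0$ for some $j$. Fix $\tau_j\in\Lambda_j$ independently of $F$, and put $\mathcal H=\{\ell_j=\tau_j\}$.

The polynomial $u_j$ does not vanish on all of $\mathcal H$. Otherwise, being real, it would be divisible by $(\ell_j-\tau_j)(\ell_j-\bar\tau_j)$, which has degree two in some variable. The irreducible set $\mathcal H$ is not a countable union of proper subvarieties. So it has a point at which $u_j\ne0$ and $\ell_k\notin\Lambda_k$ for all $k\neq j$. Near this point only the $j$th terms can be singular, and there are three possibilities.

- If $G_j(\tau_j)=0$, then $N_0$ has a simple pole along $\mathcal H$ and $N_1$ is holomorphic.
- If $G_j(\tau_j)=1$, then $N_0$ has a simple pole and $N_0-N_1$ is holomorphic.
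- If $G_j(\tau_j)=\infty$, then $N_1$ has a simple pole and $N_0$ is holomorphic.

In each case $N_0\not\equiv0$; in the last case this follows from $N_1=\pi N_0$. So $\pi$ has the meromorphic extension $\Pi=N_1/N_0$. By the identity theorem, $\Pi$ depends on $\pi$ only.

In the three cases, $\mathcal H$ is a component of the zero divisor of $\Pi$, $1-\Pi$ or $1/\Pi$, respectively. These functions are not identically zero, because $0<\pi<1$, so there are only countably many such components. By the argument for (4), $\mathcal H$ determines $\ell_j$. Hence $\ell_{j,F}$ belongs to a countable set that does not depend on $F$. By (a), this confines $F$ to a meagre set. $\square$

**Proof of Theorem 1** (i) Choose $w_0\in\Omega_0$ with $\nabla\pi(w_0)\notin L_{T^*}(w_0)$. We use the theorem of Rado (1942): one can choose linearly independent vectors, one from each of finitely many subspaces, if and only if every $k$ of the subspaces span a space of dimension at least $k$.

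The subspaces $\mathbb R\nabla\pi(w_0),L_{\{1\}}(w_0),\dots,L_{\{J\}}(w_0)$ satisfy this condition. Indeed, $\operatorname{rk}(T)\geq|T|$ for every $T$. For unsaturated $T$, $\operatorname{rk}(T)\ge|T|+1$. For saturated $T$, $L_T(w_0)\subset L_{T^*}(w_0)$, so adjoining $\nabla\pi(w_0)$ raises the dimension by one. Hence
$$\mathcal N=\{\ell:\ \nabla\pi(w_0),\nabla\ell_1(w_0),\dots,\nabla\ell_J(w_0)\text{ are linearly dependent}\}$$
is a proper algebraic subset of $U_1\times\dots\times U_J$.

Let $\mathcal G_0=\{F:\ell_F\notin\mathcal N\}$, which is open. For $F\in\mathcal G_0$, the map $(\pi,\ell_F)$ is a submersion near $w_0$. The law of $(\pi(W),V)$ then has a nonzero absolutely continuous part in $\mathbb R^{J+1}$. The graph of a measurable function is a null set, so (S) fails.

For each $k$, the predictors in $U_k$ whose gradient at $w_0$ is a multiple of $\nabla\pi(w_0)$ form a proper subspace. By Lemma 2(a), the laws whose predictors avoid all these subspaces are dense. For such laws the submersion argument shows that $\pi$ is a function of no single $\ell_k$. Therefore $\mathcal E$ is empty, and free laws are dense by Lemma 2(b) and Baire's theorem. The image under $F\mapsto\ell_F$ of any neighbourhood of a free law has nonempty interior, so it is not contained in $\mathcal N$. Thus $\mathcal G_0$ is dense.

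(ii) Under (I), the correct model has limit $\pi$ for every $F$. Suppose that (I) fails and (II′) holds. Let $\mathcal R$ be the set of $F$ for which the Jacobian of $\ell_F$ has rank $J$ somewhere. The set $\mathcal E\cup\mathcal R$ is open, and it is dense by Lemma 2 and (C.2). On $\mathcal E$, (S) holds by definition. On $\mathcal R$, the predictors $\ell_j$, $j\in T^*$, are linearly independent modulo constants. They therefore span the regressors of $T^*$ modulo constants, and (S) holds. $\square$

From now on we assume the hypotheses of Theorem 2. Since $\omega\le E^V(1/\pi)$, the weight $\omega$ has finite moments of all orders. Also $E^V\omega=1$. For a polynomial $s(y,x,z)$, put $m_s(F)=E(\omega s)$. These moments include the entries of the positive definite matrix $\Sigma(F)=E(\omega\xi\xi^\top)$.

**Lemma 3** *Each $m_s$ is continuous on $\mathcal G_0$.*

**Proof** Let $F_n\to F\in\mathcal G_0$. The Jacobian of $\ell_F$ has rank $J$ almost everywhere, and so does that of $\ell_{F_n}$ for large $n$. For integrable $\psi$, let $f_n[\psi]$ be the Lebesgue density of the measure $\Delta\mapsto E_{F_n}\{\psi\,1(\ell_{F_n}(W)\in\Delta)\}$. Define $f[\psi]$ in the same way under $F$.

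Then $f_n[\psi]\to f[\psi]$ in $L^1(\mathbb R^J)$. To see this, note that taking images of measures contracts total variation. So it suffices to treat a fixed smooth density supported in a ball on which $\ell_F$ can be completed to a coordinate system. There the claim follows by a change of variables.

Now
$$m_s(F_n)=\int \frac{f_n[1]\,f_n[\pi s]}{f_n[\pi]}.$$
By Jensen's inequality, the integrand is bounded in absolute value by $f_n[s^2+\pi^{-2}]$, which converges in $L^1$. The generalized dominated convergence theorem, applied along almost everywhere convergent subsequences, completes the proof. $\square$

We next perturb $F$ without changing the fitted models. Let
$$\mathcal T=\{\zeta\in C_b:\ E\zeta=0,\ E(\zeta S_j\mathbf u_j)=0\text{ for all }j\}.$$
For $\zeta\in\mathcal T$ the score equations still hold under $F_\epsilon$, so $V$ is unchanged. The function $p$ becomes
$$p\cdot\frac{1+\epsilon E^V(\omega\zeta)}{1+\epsilon E^V\zeta}.$$
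With $\mu=E^V(\omega s)$, substitution gives
$$m_s(F_\epsilon)=m_s(F)+\epsilon\,\dot m_s(\zeta)+\epsilon^2Q_s(\zeta)+O(\epsilon^3), \tag{5}$$
where
$$\dot m_s(\zeta)=E[\zeta\{\omega s+(1-\omega)\mu\}],\qquad Q_s(\zeta)=E\big[E^V\{(1-\omega)\zeta\}\,E^V\{\omega(s-\mu)\zeta\}\big].$$

Let $\Gamma$ be the event $\{E^V|1-\omega|>0\}$, on which $\pi(W)$ is not conditionally constant given $V$. It has positive probability for $F\in\mathcal G_0$. Up to null sets it is the same under $F_\epsilon$.

Fix $j$ as in (C.4), and let $\mathcal G_1=\{F\in\mathcal G_0:\partial_y\ell_{j,F}\not\equiv0\}$. This set is open and dense by Lemma 2(a). The next proof uses oscillating test functions, as in the classical derivation of the Legendre–Hadamard condition.

**Lemma 4** *Let $F\in\mathcal G_1$, and let $s=\sum_{\nu=0}^mc_\nu(w)x^\nu$ be a polynomial with $m\le2$. Put $\eta=s-\mu$ if $m=0$, and $\eta=c_m(\partial_y\ell_j)^m$ otherwise. Suppose that $Q_s$ vanishes on a subspace of finite codimension in $C_b$. Then, almost surely on $\Gamma$, $\eta=0$ if $m$ is even, and $E^V(\omega\eta)=0$ if $m=1$.*

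**Proof** The form $Q_s$ depends on $\zeta$ only through the triple of Lemma 1(b). By Hölder's inequality it is continuous in the $L^4$ norm of that triple. It therefore extends to the triples generated by $\chi\in C_c^\infty(\Omega)$.

If the codimension is less than $N$, then $Q_s$ is definite on no $N$-dimensional subspace. The same is true of its extension, because definiteness on a finite-dimensional subspace survives small changes of a basis.

For $g=g(W)$, write
$$\mathcal A(g)=E^V\{(1-\omega)g\},\qquad \mathcal B(g)=E^V(\omega\eta g).$$
Take $\chi_1,\chi_2\in C_c^\infty(\Omega)$, put $g_i=\chi_i/f_W$, and consider the $N$ functions
$$\chi_1\cos(kt\ell_j)+\chi_2\sin(kt\ell_j),\qquad k=1,\dots,N.$$
The trigonometric factors are functions of $V$, so they pass through $E^V$. As $t\to\infty$, the leading term of $\mathcal D^m$ arises when every derivative falls on these factors. Hence the two conditional expectations in $Q_s$ are
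$$\mathcal A(g_1)\cos(ktV_j)+\mathcal A(g_2)\sin(ktV_j)$$
and
$$(kt\sigma^2/\beta)^m\{\mathcal B(g_1)\cos^{(m)}(ktV_j)+\mathcal B(g_2)\sin^{(m)}(ktV_j)\}+o(t^m),$$
where the superscript $(m)$ denotes the $m$th derivative and the remainder is measured in $L^2$.

The variable $V_j$ has a density. By the Riemann–Lebesgue lemma, the matrix of $t^{-m}Q_s$ on these $N$ functions converges to a diagonal matrix. Its $k$th entry is a fixed nonzero constant times $k^mR$, where
$$R=\begin{cases}E\{\mathcal A(g_1)\mathcal B(g_1)+\mathcal A(g_2)\mathcal B(g_2)\},&m\text{ even},\\ E\{\mathcal A(g_1)\mathcal B(g_2)-\mathcal A(g_2)\mathcal B(g_1)\},&m=1.\end{cases}$$
The matrix cannot be definite, so $R=0$.

The functions $\chi/f_W$ are dense in $L^4$, so $R=0$ for all bounded $g_1,g_2$. Multiplying both by the indicator of an event determined by $V$ shows that the expression inside the expectation vanishes almost surely.

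For $m=1$, take $g_1=\operatorname{sgn}(1-\omega)$ and $g_2=1$. Since $\mathcal A(1)=0$, we obtain $E^V|1-\omega|\cdot E^V(\omega\eta)=0$.

For even $m$, take $g_2=0$ and $g_1=\operatorname{sgn}(1-\omega)+a\operatorname{sgn}\eta$. The product $\mathcal A(g_1)\mathcal B(g_1)$ is a polynomial in $a$ of degree at most two. It vanishes at $a=0,1,2$, so one of its two factors is the zero polynomial. On $\Gamma$ the first factor has a positive constant term. Therefore the coefficient $E^V(\omega|\eta|)$ of $a$ in the second factor is zero on $\Gamma$. $\square$

**Proof of Theorem 2** (i) Let $R_1,R_2$ be two of the variables $Y,X,Z_1,\dots,Z_{d-1}$, and let $I$ be a set of the others. Write $\tilde R_1,\tilde R_2$ for their residuals in the $\omega$-weighted regressions on $(1,I)$, and put
$$c(R_1,R_2\mid I)=E(\omega\tilde R_1\tilde R_2).$$
Then $\beta^*=0$ if and only if $c(Y,X\mid Z)=0$. Likewise, $\gamma_k^*=0$ if and only if $c(Y,Z_k\mid X,Z_{-k})=0$, where $Z_{-k}$ omits $Z_k$. By Lemma 3, it suffices to show that none of these quantities vanishes on a nonempty open set $\mathcal O\subset\mathcal G_1$.

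Each $c$ is a smooth function of $\Sigma$. By the normal equations, its differential is obtained by holding the regression coefficients fixed. Let $\mathcal T_0$ consist of those $\zeta\in\mathcal T$ for which $\Sigma(F_\epsilon)=\Sigma(F)+O(\epsilon^2)$. This subspace has finite codimension. If $c$ vanishes on $\mathcal O$, then (5) gives, at each $F\in\mathcal O$ and with $s=\tilde R_1\tilde R_2$,
$$\dot m_s=0\ \text{ on }\mathcal T,\qquad Q_s=0\ \text{ on }\mathcal T_0. \tag{6}$$

*Case 1.* Suppose that $c(Y,X\mid Z)=0$ on $\mathcal O$. Here $s$ has degree one in $x$, with leading coefficient $\tilde Y$. Lemma 4 gives
$$E^V(\pi\tilde Y\partial_y\ell_j)=0\quad\text{on }\Gamma$$
at every law in $\mathcal O$. Apply this to $F_\epsilon$ with $\zeta\in\mathcal T_0$. The coefficients of $\tilde Y$ change by $O(\epsilon^2)$, so the terms of order $\epsilon$ give $E^V(\zeta\pi\tilde Y\partial_y\ell_j)=0$ on $\Gamma$.

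Thus, for every bounded $\kappa(V)$ that vanishes off $\Gamma$, the functional
$$\zeta\mapsto E\{\zeta\,\kappa(V)\,\pi\tilde Y\partial_y\ell_j\}$$
annihilates $\mathcal T_0$. These functionals lie in a finite-dimensional space. But $\pi\tilde Y\partial_y\ell_j\ne0$ almost surely, so by Lemma 1(a) the functional determines $\kappa$. The possible $\kappa$ form an infinite-dimensional space, because $P(\Gamma)>0$ and $V$ has a density. This is a contradiction.

*Case 2.* Suppose that $c(Y,Z_k\mid Z_{-k})=0$ on $\mathcal O$. Choose a free $F\in\mathcal O$. Here $s$ does not involve $x$, so Lemma 4 gives $s=\mu$ on $\Gamma$. Off $\Gamma$ we have $\omega=1$. Hence $\omega s+(1-\omega)\mu=s$, and (6) says that $E(\zeta s)=0$ for all $\zeta\in\mathcal T$.

By the definition of $\mathcal T$ and Lemma 1(a), $s$ equals a constant plus $\sum_lS_lu_l$ for some $u_l\in U_l$. Freeness forces $s$ to be constant. This is impossible, since $s$ contains the monomial $yz_k$.

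*Case 3.* Suppose that $c(Y,Z_k\mid X,Z_{-k})=0$ on $\mathcal O$. By Case 1 and Lemma 3, we may shrink $\mathcal O$ so that $\beta^*\ne0$ on it. Since $\gamma_k^*=0$, the coefficient of $X$ in the regression of $Y$ on $(1,X,Z_{-k})$ is $\beta^*$. Let $a$ be the coefficient of $X$ in the corresponding regression of $Z_k$. The coefficient of $x^2$ in $s$ is then $a\beta^*$.

If $a\neq0$, Lemma 4 with $m=2$ gives $\partial_y\ell_j=0$ on an event of positive probability. This is impossible for a nonzero polynomial. So $a=0$ throughout $\mathcal O$, and $\tilde Z_k$ is also the residual of $Z_k$ on $(1,Z_{-k})$. Therefore
$$c(Y,Z_k\mid Z_{-k})=E(\omega Y\tilde Z_k)=c(Y,Z_k\mid X,Z_{-k})=0$$
on $\mathcal O$, contrary to Case 2.

Let $\mathcal G$ be the subset of $\mathcal G_1$ on which $\beta^*$ and all $\gamma_k^*$ are nonzero. It is a finite intersection of open dense sets, which proves (i).

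(ii) By (2) and the law of large numbers, $n^{-1}\sum_i\delta_i\hat q_i\xi_i\xi_i^\top\to\Sigma(F)$ in probability. Up to a common constant, (1) therefore converges to $\frac12\log\sigma_M^2$, where $\sigma_M^2$ is the $\omega$-weighted residual variance of $M$. By (i), every proper submodel has a strictly larger residual variance than $M_{\rm full}$. There are finitely many candidates, so (ii) follows.

(iii) Let $c=\inf\pi$ and $\phi_i=(G_j(V_{ij}))_{j\le J}$. The vector $\phi_i$ has a density. Let $f_h$ and $r_h$ be the expectations of $\hat f$ and $\hat r$ when these are computed from the $\phi_l$, and put $q_n=f_h/\max(r_h,b_n)$. Since $K\ge0$, we have $0\le q_n\le1/c$. By Lebesgue's differentiation theorem, $q_n(\phi_i)\to1/p(V_i)$ almost surely. Dominated convergence then gives (2) with $q_n(\phi_i)$ in place of $\hat q_i$.

It remains to compare the two weights. We have
$$|\hat q_i-q_n(\phi_i)|\le(1+c^{-1})\Delta_i/b_n,\qquad \Delta_i=|\hat f(\hat\phi_i)-f_h(\phi_i)|+|\hat r(\hat\phi_i)-r_h(\phi_i)|.$$
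The fitted coefficients are root-$n$ consistent, and each $G_j'$ is bounded by log-concavity. Since $K$ is Lipschitz, replacing all the $\hat\phi_l$ by $\phi_l$ changes $n^{-1}\sum_i\Delta_i\|\xi_i\|^2$ by $O_p(n^{-1/2}h_n^{-J-1})$. After this replacement, a variance bound gives $E(\Delta_i\mid\xi_i)=O(n^{-1/2}h_n^{-J})$ uniformly. Hence
$$\frac1n\sum_i|\hat q_i-q_n(\phi_i)|\,\|\xi_i\|^2=O_p\big(n^{-1/2}h_n^{-J-1}b_n^{-1}\big)=o_p(1),$$
and (2) follows. $\square$

## References

Buja, A., Brown, L., Kuchibhotla, A. K., Berk, R., George, E., Zhao, L. (2019). Models as approximations II: A model-free theory of parametric regression. *Statistical Science*, 34, 545–565.

Han, P., Wang, L. (2013). Estimation with missing data: Beyond double robustness. *Biometrika*, 100, 417–430.

Hens, N., Aerts, M., Molenberghs, G. (2006). Model selection for incomplete and design-based samples. *Statistics in Medicine*, 25, 2502–2520.

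Hu, Z., Follmann, D. A., Qin, J. (2012). Semiparametric double balancing score estimation for incomplete data with ignorable missingness. *Journal of the American Statistical Association*, 107, 247–257.

Klein, R. W., Spady, R. H. (1993). An efficient semiparametric estimator for binary response models. *Econometrica*, 61, 387–421.

Li, K.-C., Duan, N. (1989). Regression analysis under link violation. *The Annals of Statistics*, 17, 1009–1052.

Liang, Z., Wang, Q., Wei, Y. (2021). Robust model selection with covariables missing at random. *Annals of the Institute of Statistical Mathematics*. doi:10.1007/s10463-021-00806-2.

Rado, R. (1942). A theorem on independence relations. *Quarterly Journal of Mathematics*, 13, 83–89.

Ruud, P. A. (1983). Sufficient conditions for the consistency of maximum likelihood estimation despite misspecification of distribution in multinomial discrete choice models. *Econometrica*, 51, 225–228.

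Waernbaum, I. (2010). Propensity score model specification for estimation of average treatment effects. *Journal of Statistical Planning and Inference*, 140, 1948–1956.

Wang, Q., Su, M., Wang, R. (2021). A beyond multiple robust approach for missing response problem. *Computational Statistics & Data Analysis*, 155, 107111.

Wei, Y., Wang, Q., Duan, X., Qin, J. (2021). Bias-corrected Kullback–Leibler distance criterion based model selection with covariables missing at random. *Computational Statistics & Data Analysis*, 160.
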